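\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Accuracy Dependence of Penalized Nonreversible Langevin\\ on Every Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

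\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithms, how the cost of the full gradient penalized nonreversible Langevin algorithm of Ali, Dong, and Wang depends on the accuracy. The target is $\pi\propto e^{-f}\one_{\cC}$, where $\cC$ is a convex body and $f$ has a Lipschitz gradient. Their analysis gives $\tO(\ep^{-10})$ iterations for total variation error $\ep$. We prove that $\tO(\ep^{-2})$ iterations of the same algorithm suffice, with polynomial dependence on the dimension and the other problem parameters. The potential may be nonconvex, the boundary may be nonsmooth, and the skew symmetric perturbation may be large and state dependent. We also prove that $\Omega(\ep^{-2})$ iterations from the origin are necessary for every choice of stepsize and penalty parameter. The upper bound comes from a discretization error $\tO(\sqrt\eta)$ that contains no power of the penalty parameter. Its proof combines a boundary layer correction of the Gibbs law with a weighted Hessian estimate for oblique reflection in convex sets.
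\end{abstract}

\section{Introduction}

Let $\cC\subset\R^d$ be a convex body. This paper concerns the number of unadjusted Langevin steps needed to draw an approximate sample from
\begin{equation}
\pi(x)\propto e^{-f(x)}\one_{\cC}(x).
\end{equation}
Posterior distributions with restricted parameters are the standard example.

One family of algorithms acts on the boundary directly. Projected Langevin Monte Carlo was analyzed in total variation for convex $f$ in~\cite{BEL18}. For nonconvex $f$, Wasserstein bounds of order $\tO(\ep^{-4})$ are known on convex bodies~\cite{Lam21} and on smooth domains~\cite{NWWZ26}. A nonreversible version with skew reflection was introduced in~\cite{DFTWZ25} for domains with a regular boundary. Samplers with stronger subroutines, such as a restricted Gaussian oracle, have cost polylogarithmic in $1/\ep$~\cite{LC26} and are outside our scope.

A second family runs on all of $\R^d$ with the potential $V_\delta=f+\dist(\cdot,\cC)^2/\delta$. In the reversible case, the total variation complexity was bounded by $\tO(d^5\ep^{-6})$ for convex $f$~\cite{BDMP17} and by $\tO(d\ep^{-10})$ for nonconvex $f$~\cite{GHZ24}. The work closest to ours is that of Ali, Dong, and Wang~\cite{ADW26}, who introduced the drift $-(I+J(x))\nabla V_\delta(x)$ with $J$ skew symmetric. Their Theorem~7 reaches the penalized law within $\ep$ when the stepsize is of order $\ep^2\delta^2$. Their Proposition~8 takes $\delta=\ep^4$ and obtains $\tO(\ep^{-10})$ iterations. The larger choice $\delta\asymp\ep^2$ in the same argument would give $\tO(\ep^{-6})$.

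The factor $\delta^2$ comes from the global Lipschitz constant of the drift. Xin and Zhang~\cite{XZ26a,XZ26b} removed the analogous loss from Wasserstein bounds for Moreau--Yosida sampling. They assume a reversible drift, a strongly convex potential, and a globally Lipschitz nonsmooth term, which excludes constraints. Nonreversibility adds a further obstacle. Outside $\cC$, the skew term has the same order as the penalty force, so the limit $\delta\to0$ corresponds to \emph{oblique} reflection; see~\cite{Sar15} for such limits in smooth domains. Convexity of $\cC$ then no longer makes the boundary force contractive, and the regularity theory for smooth domains does not apply at edges and vertices.

We prove the following.
\begin{itemize}
\item The total variation error relative to the penalized law is $\tO(\sqrt\eta)$, uniformly over small $\delta$, as soon as the stepsize $\eta$ is smaller than $\delta$ by a polylogarithmic factor. The corresponding bound in~\cite{ADW26} has order $\sqrt\eta/\delta$.
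\item Consequently, $\tO(\ep^{-2})$ iterations sample $\pi$ within $\ep$. This holds on every convex body and for every skew field allowed in~\cite{ADW26}. It needs no regularization of $\cC$ and no initial density.
\item The exponent $2$ cannot be lowered on any instance by tuning $\eta$ and $\delta$. For the uniform distribution, it cannot be lowered by tuning $J$ either.
\end{itemize}

Section~\ref{sec:main} states these results. Section~\ref{sec:layer} presents the estimates behind the upper bound and credits the techniques they use. All proofs are in the appendices.

Write $S=\dist(\cdot,\cC)^2$, $V_\delta=f+S/\delta$, and $\pi_\delta\propto e^{-V_\delta}$. Recall that $\nabla S(x)=2(x-\mathcal P_{\cC}x)$, where $\mathcal P_{\cC}$ is the Euclidean projection. Our hypotheses on $\cC$, $f$, and $J$ are those of~\cite{ADW26}.

\begin{assumption}\label{as:C}
The set $\cC$ is compact and convex, and $B(0,r)\subset\cC\subset\overline{B(0,R)}$ with $r>0$.
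\end{assumption}
\begin{assumption}\label{as:f}
The gradient of $f:\R^d\to\R$ is $L$ Lipschitz.
\end{assumption}
\begin{assumption}\label{as:J}
The field $J$ satisfies $J^\top=-J$ and $\|J\|_{\rm op}\le M_J$, is $L_J$ Lipschitz in operator norm, and satisfies $\dv(J\nabla V_\delta)=0$ in distributions for the value of $\delta$ in use.
\end{assumption}
The last condition holds for all $\delta$ if $J$ is constant or has divergence free columns. Fix $\lambda_*\in(0,1]$ such that
\begin{equation}\label{eq:poincare}
\lambda_*\Var_\pi(F)\le\int|\nabla F|^2d\pi\qquad\text{for all smooth }F.
\end{equation}
This is not an additional assumption. With $E_{\cC}=\exp(\max_{\cC}f-\min_{\cC}f)$, the Payne--Weinberger inequality~\cite{PW60} and comparison of densities allow $\lambda_*=\min\{1,(E_{\cC}R^2)^{-1}\}$.

\section{Complexity of Unadjusted Penalized Nonreversible Langevin}\label{sec:main}

With independent standard Gaussian vectors $\xi_k$, independent of $x_0$, the algorithm is
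\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\eta(I+J(x_k))\nabla V_\delta(x_k)+\sqrt{2\eta}\,\xi_{k+1}.
\end{equation}
Let $\nu_k$ be the law of $x_k$. For $0<\eta<1$ and $\mathbb ES(x_0)<\infty$, collect the parameters in
\begin{equation}
\begin{aligned}
\Gamma_0&:=2+d+R+r^{-1}+L+|\nabla f(0)|+M_J+L_J+\lambda_*^{-1}+\log(1+\mathbb ES(x_0)),\\
\Gamma&:=\Gamma_0+\log(1/\eta).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Suppose Assumptions~\ref{as:C}--\ref{as:J} hold and
\begin{equation}\label{eq:regime}
\Gamma^c\eta\le\delta\le\Gamma^{-c},\qquad K\eta\ge\Gamma^c.
\end{equation}
Then
\[
\TV(\nu_K,\pi_\delta)\le\Gamma^c\sqrt\eta,\qquad \TV(\nu_K,\pi)\le\Gamma^c\sqrt\delta.
\]
\end{theorem}
\begin{proof} Deferred to Appendix~\ref{pf:main}. \end{proof}

Thus $\eta$ and $\delta$ can both be taken of order $\ep^2$, up to logarithms.

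\begin{proposition}\label{prop:upper}
There is a universal constant $a$ with the following property. For $\ep\in(0,1)$, put
\[
\Gamma_\ep=\Gamma_0+\log(1/\ep),\qquad \delta=\ep^2\Gamma_\ep^{-a},\qquad \eta=\ep^2\Gamma_\ep^{-2a}.
\]
Under Assumptions~\ref{as:C}--\ref{as:J}, $\TV(\nu_K,\pi)\le\ep$ for every $K\ge\Gamma_\ep^{3a}\ep^{-2}$.
\end{proposition}
\begin{proof} Deferred to Appendix~\ref{pf:upper}. \end{proof}

The next result shows that the power of $\ep$ is optimal for~\eqref{eq:alg}.

\begin{proposition}\label{prop:lower}
Suppose Assumptions~\ref{as:C} and~\ref{as:f} hold, $J$ is bounded and measurable, and $x_0=0$. Put
\[
G=\sup_{\cC}|(I+J)\nabla f|,\qquad r_0=\frac r{8E_{\cC}},\qquad t_*=\min\Big\{\frac{r_0^2}{8d},\frac{r_0}G\Big\},
\]
with $r_0/0=\infty$. For all $\eta,\delta>0$ and $0<\ep<1/(6E_{\cC}^2)$,
\[
\TV(\nu_K,\pi)\le\ep\quad\Longrightarrow\quad K\ge\frac{t_*}{72R^2E_{\cC}^4}\,\ep^{-2}.
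\]
\end{proposition}
\begin{proof} Deferred to Appendix~\ref{pf:lower}. \end{proof}

If $f$ is constant on $\cC$, then $G=0$ and the lower bound does not involve $J$. In the quadratic model of~\cite[Section~3.4]{ADW26}, letting $J$ grow as $\delta\to0$ makes the cost logarithmic in $1/\delta$. No such tuning can lower the accuracy exponent for uniform sampling from a convex body.

\section{Boundary Layer and Weighted Hessian Estimates}\label{sec:layer}

\subsection{Notation and a Truncated Potential}
From here on, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le\Gamma^{c'}Y$ with a universal exponent $c'$. In particular, $\log(1/\eta)\lesssim1$. Put
\[
\ell=\sqrt\delta,\qquad\theta=\eta/\delta,\qquad\Lambda=8\Gamma.
\]
We assume~\eqref{eq:regime}, and its exponent $c$ is chosen last. Hence a fixed positive power of $\ell$ or $\theta$, multiplied by any of the implied constants below, is as small as we need. Matrices carry the Frobenius norm, $(Dy)_{ij}=\partial_jy_i$, and $C_b^\infty$ denotes the bounded smooth functions with bounded derivatives.

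Let $s$ be the signed distance to $\partial\cC$, positive outside. Put $n=\nabla s$ and $\cC_a=\{s\le a\}$. The function $s$ is convex and $|n|=1$ almost everywhere, so $\Delta s$ is a nonnegative measure. Outside $\cC$, the field $n$ is locally Lipschitz and
\begin{equation}\label{eq:s}
0\preceq\nabla^2s\preceq I/s,\qquad \nabla^2s\,n=0.
\end{equation}

It is convenient to make the drift bounded. Let $\phi(t)=t_+^2/\delta$ for $t\le\Lambda\ell$. Continue $\phi$ by letting $\phi''$ decrease linearly to zero on $[\Lambda\ell,(\Lambda+1)\ell]$ and vanish afterwards. Then $0\le\phi'\le3\Lambda/\ell$, and $\Psi:=\phi(s)$ satisfies $0\preceq\nabla^2\Psi\preceq2I/\delta$. Multiplying $f-f(0)$ by a radial cutoff gives a function $\tf$ that equals $f$ on $B(0,R+1)$, equals $f(0)$ outside $B(0,R+2)$, and satisfies $|\nabla\tf|+|\nabla^2\tf|\lesssim1$. Set
\[
V=\tf+\Psi,\qquad\mu=e^{-V},\qquad\|F\|_H^2=\int(F^2+|\nabla F|^2)\,d\mu.
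\]
We add a constant to $f$ so that $\mu$ is a probability density, and we identify densities with measures. The potentials $V$ and $V_\delta$, and their gradients, agree on $\cC_{\Lambda\ell}$.

\begin{lemma}\label{lem:trunc}
(i) We have $e^{-V_\delta}\le\mu$, $\mu(\cC^c)\lesssim\ell$, and $\mu(\cC_{\Lambda\ell}^c)\le\eta^3$. Consequently, $\TV(\mu,\pi)\lesssim\ell$ and $\TV(\mu,\pi_\delta)\le\eta^3$.

(ii) If $k_0\eta\ge1$ and $K_0\le\eta^{-2}$, then with probability at least $1-2\eta$ the iterates~\eqref{eq:alg} satisfy $x_k\in\cC_{\Lambda\ell}$ for all $k_0\le k<k_0+K_0$.
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{pf:trunc}. \end{proof}

Define
\[
A=I-J,\quad B_J=A^\top\nabla V,\quad T_\tau=\mathrm{id}-\tau B_J,\quad QF=e^{\eta\Delta}(F\circ T_\eta),\quad \cL F=\Delta F-B_J\cdot\nabla F.
\]
Here $e^{t\Delta}$ is convolution with the centered Gaussian density of covariance $2tI$. Note that $|B_J|\lesssim1/\ell$. With $\dv_Vy=\dv y-\nabla V\cdot y$ and $b_j=-\sum_i\partial_iJ_{ij}=O(1)$, skew symmetry gives
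\begin{equation}\label{eq:divform}
\dv(A\nabla F)=\Delta F+b\cdot\nabla F,\qquad \dv_V(A\nabla F)=\cL F+b\cdot\nabla F.
\end{equation}
Fix a measurable $g$ with $|g|\le1$, and let
\[
v_0=e^{\eta\Delta}g,\qquad v_{k+1}=Qv_k.
\]
These functions lie in $C_b^\infty$, with $|v_k|\le1$ and $|\nabla^jv_k|\lesssim\eta^{-j/2}$ for $j=1,2$. The truncated chain $\tilde x_{k+1}=T_\eta\tilde x_k+\sqrt{2\eta}\,\xi_{k+1}$ satisfies
\begin{equation}\label{eq:value}
\mathbb E[g(\tilde x_{k+1})\mid\tilde x_0=x]=v_k(T_\eta x).
\end{equation}
As in classical weak error analysis~\cite{TT90}, we shall sum one step errors against these backward functions.

\subsection{An Almost Invariant Measure}
When $\eta$ is close to $\delta$, one Euler step distorts $\mu$ noticeably within distance $\ell$ of $\partial\cC$. We correct $\mu$ by the exact stationary profile of the scheme at a flat boundary. The remaining error is governed by the curvature of $\partial\cC$, which we control through a trace inequality. Call a function $\kappa\ge0$ \emph{admissible} if
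\begin{equation}\label{eq:adm}
\eta\kappa\lesssim\sqrt\theta\qquad\text{and}\qquad\int\kappa F^2d\mu\lesssim\|F\|_H^2\quad\text{for all }F.
\end{equation}

\begin{lemma}\label{lem:defect}
There are a probability density $\hat\mu$ and an admissible $\kappa$ such that $\hat\mu/\mu=1+O(\sqrt\theta)$, $\TV(\hat\mu,\mu)\lesssim\sqrt\eta$, and, for all $F\in C_b^\infty$,
\begin{equation}\label{eq:defect}
\Big|\int(QF-F)\,d\hat\mu\Big|\lesssim\eta\int\Big[\kappa\big(\sqrt\eta\,|\nabla F|+\eta|\nabla^2F|\big)+\one_{\{s>\Lambda\ell\}}|\nabla F|\Big]d\mu.
\end{equation}
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{pf:defect}. \end{proof}

The proof balances an averaged drift flux against an averaged heat flow. Xin and Zhang~\cite{XZ26b} use this decomposition for the invariant law of a reversible scheme. Applied to squares, \eqref{eq:defect} also yields mixing.

\begin{lemma}\label{lem:mix}
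For all $k\ge0$, $\Var_{\hat\mu}(v_k)\le e^{-\lambda_*k\eta/4}$.
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{pf:mix}. \end{proof}

\subsection{Construction of the Weight}
To sum~\eqref{eq:defect}, we need bounds on $\nabla^2v_k$ that are uniform in $\delta$. The Bochner identity controls $\tr(AHAH)$, where $H$ is the Hessian, and this form can be negative when $M_J>1$. It is, however, positive on trace free matrices supported on a plane. We use this fact wherever the normals of $\cC$ stay close to a plane. The places where they do not behave like a set of codimension three, and we discount them by a weight. The use of such a regularity scale is borrowed from quantitative stratification~\cite{CN13}.

For a positive weight $\varrho$, write $\|F\|_{(j)}^2=\int\varrho^j|F|^2d\mu$ and
\[
\cN(v)=\|\nabla^2v\|_{(1)}+\|\nabla v\|_{(-1)}+\|B_J\cdot\nabla v\|_{(1)}+\ell\,\|\nabla(B_J\cdot\nabla v)\|_{(1)}.
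\]

\begin{proposition}\label{prop:hess}
There is a $1$ Lipschitz function $\varrho:\R^d\to[\ell,2]$ with $\int\varrho^{-3}d\mu\lesssim1$ such that
\[
\cN(v)\lesssim\|\cL v\|_{(1)}+\|\nabla v\|_{(-1)},\qquad v\in C_b^\infty.
\]
\end{proposition}
\begin{proof} Deferred to Appendix~\ref{pf:hess}. \end{proof}

We fix this weight. The estimate then passes to the Euler scheme by perturbation.

\begin{lemma}\label{lem:sum}
If $1\le t_0\lesssim1$, then $\eta\sum_{k\le t_0/\eta}\cN(v_k)\lesssim1$.
\end{lemma}
\begin{proof} Deferred to Appendix~\ref{pf:sum}. \end{proof}

\section{Conclusion}
For fixed problem data, the full gradient penalized nonreversible Langevin algorithm has total variation complexity $\widetilde\Theta(\ep^{-2})$ on every convex body. The dependence on $d$, $M_J$, and the other parameters is polynomial, but we have not optimized its degree. The explicit bounds of~\cite{ADW26} may therefore be smaller at moderate accuracy. The sharp dependence on $d$ and $M_J$, and the stochastic gradient algorithm, are not treated here.

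\begin{thebibliography}{NWWZ26}\small
\bibitem[ADW26]{ADW26} P. Ali, W. Dong, and X. Wang. Penalized nonreversible Langevin for constrained sampling. arXiv:2609.25381, 2026.
\bibitem[AS82]{AS82} M. Aizenman and B. Simon. Brownian motion and Harnack inequality for Schr\"odinger operators. \emph{Comm. Pure Appl. Math.} 35, 1982.
\bibitem[BDMP17]{BDMP17} N. Brosse, A. Durmus, \'E. Moulines, and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. \emph{COLT}, 2017.
\bibitem[BEL18]{BEL18} S. Bubeck, R. Eldan, and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.} 59, 2018.
\bibitem[CN13]{CN13} J. Cheeger and A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. \emph{Invent. Math.} 191, 2013.
\bibitem[DFT$^+$25]{DFTWZ25} H. Du, Q. Feng, C. Tu, X. Wang, and L. Zhu. Non-reversible Langevin algorithms for constrained sampling. arXiv:2501.11743, 2025.
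\bibitem[dS64]{dS64} L. de Simon. Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. \emph{Rend. Sem. Mat. Univ. Padova} 34, 1964.
\bibitem[GHZ24]{GHZ24} M. G\"urb\"uzbalaban, Y. Hu, and L. Zhu. Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem[Gri85]{Gri85} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem[Lam21]{Lam21} A. Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. \emph{COLT}, 2021.
\bibitem[LC26]{LC26} L. Liu and S. Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.
\bibitem[NWWZ26]{NWWZ26} B. Ni, X. Wang, Y. Wang, and L. Zhu. Projected stochastic gradient Langevin dynamics for constrained sampling on non-convex domains. arXiv:2612.11298, 2026.
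\bibitem[PW60]{PW60} L. E. Payne and H. F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.} 5, 1960.
\bibitem[Sar15]{Sar15} A. Sarantsev. Penalty method for obliquely reflected diffusions. arXiv:1509.01777, 2015.
\bibitem[TT90]{TT90} D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 1990.
\bibitem[XZ26a]{XZ26a} Y. Xin and Z. Zhang. Active-trace complexity bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2608.13467, 2026.
\bibitem[XZ26b]{XZ26b} Y. Xin and Z. Zhang. Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling. arXiv:2609.40193, 2026.
\end{thebibliography}

\appendix

\section{Technical Details}

We begin with three elementary tools.

\paragraph{Moderate weights.} Call $w>0$ \emph{moderate} if $\Lip(\log w)\lesssim1/\ell$. Examples are $\mu$, $1/\mu$, $\varrho^j\mu$, and $\chi(s)$, where
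\[
\chi(t):=\exp\big(\min\{t,0\}/(\Lambda\ell)\big).
\]
Write $\tau'=(1+1/d)\tau$. For moderate $w$, $0<\tau\le2\eta$, a measure $\mathfrak a\ge0$, and $j=0,1,2$,
\begin{gather}
e^{\tau\Delta}(w\mathfrak a)\le3w\,e^{\tau'\Delta}\mathfrak a,\label{eq:commute}\\
\|\nabla^je^{\tau\Delta}F\|_{L^2(w)}\lesssim\tau^{-j/2}\|F\|_{L^2(w)},\qquad
\|e^{\tau\Delta}F-F\|_{L^2(w)}\lesssim\sqrt\tau\,\|\nabla F\|_{L^2(w)}.\label{eq:heat}
\end{gather}
For~\eqref{eq:commute}, the ratio of the two heat kernels at $h$ is at most $\exp(\frac12-\frac{|h|^2}{4\tau(d+1)})$, which absorbs the factor $e^{O(|h|/\ell)}$ because $\theta$ is small. For~\eqref{eq:heat}, write each operator as a Gaussian average of translations. Translation by $h$ has norm at most $e^{O(|h|/\ell)}$ on $L^2(w)$.

\paragraph{Shifts.} A \emph{shift} is a map $\mathrm{id}+h$ with $|h|\lesssim\theta\ell$ and $\Lip h\lesssim\theta$, such as $T_\tau$ for $\tau\le\eta$. A shift is a bijection, its inverse is a shift, its Jacobian lies in $[1/2,2]$, and it changes a moderate weight by a factor of at most $2$. By a change of variables, admissibility is preserved under composition with a shift. It is also preserved under averages and under sums of boundedly many terms.

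\paragraph{Inversion.} For $a\ge0$, let $\mathsf g$ be the gauge function of $\cC_a$, and let $\iota(x)=x/\mathsf g(x)^2$. This involution fixes $\partial\cC_a$ and exchanges its two sides. We have $D\iota=\mathsf g^{-2}(I-2x\nabla\mathsf g^\top/\mathsf g)$, $x\cdot\nabla\mathsf g=\mathsf g$, $|x|\le(R+a)\mathsf g$, and $|\nabla\mathsf g|\le1/(r+a)$. Hence, uniformly in $a$,
\begin{equation}\label{eq:iota}
|D\iota|\lesssim\mathsf g^{-2},\qquad|\det D\iota|=\mathsf g^{-2d}.
\end{equation}
In particular, $(1-d\log\mathsf g)_+\,F\circ\iota$ extends $F\in H^1(\cC_a)$ to $H^1(\R^d)$ and increases its norm by a factor $O(1)$.

\medskip
The next four lemmas are proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:layer}
(i) Let $q\ge0$ be lower semicontinuous and integrable on $\R$, and zero on $(-\infty,-r/2]$. For $0<t\le1$,
\[
e^{t\Delta}\big[q(s)(1+\Delta s)\big]\lesssim\|q\|_{L^1}/t.
\]
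If $q$ vanishes on $(-\infty,0]$, then for every unit vector $\omega$ and every $\sigma>0$,
\[
e^{t\Delta}\big[q(s)\one_{\{|n\cdot\omega|\le\sigma\}}\partial_\omega^2s\big]\lesssim\sigma\|q\|_{L^1}/t.
\]
(ii) Whenever $\|F\|_H<\infty$,
\begin{equation}\label{eq:BL}
\int_{\cC^c}F^2d\mu\lesssim\ell\int\big(F^2+|F||\nabla F|\big)d\mu.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:trace}
(i) Suppose $0\le W\le\eta^{-2}$, $\beta\ge\eta$, and $e^{t\Delta}W\le\beta/t$ for $0<t\le1$. Then $\int WF^2dx\lesssim\beta\|F\|_{H^1(\R^d)}^2$.

(ii) Let $\mathfrak k$ be the measure $1+\ell^{-1}\chi(s)(1+\Delta s)$. The functions
\[
\kappa_*=1+\ell^{-1}\chi(s)+\phi'(s)\Delta s,\qquad
\kappa_t=\frac1\eta\int_0^t\sqrt{\eta/\tau}\;e^{(t-\tau)'\Delta}\mathfrak k\,d\tau\quad(0<t\le\eta)
\]
are admissible, uniformly in $t$.
\end{lemma}

For a function $\psi$ on $\R$ and $0\le\tau\le\eta$, define the one dimensional fluxes $m_\tau$ and $m$ by
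\begin{equation}\label{eq:m}
m_\tau\big(t-\tau\phi'(t)\big)=\frac{\phi'(t)\psi(t)}{1-\tau\phi''(t)},\qquad m=\frac1\eta\int_0^\eta m_\tau\,d\tau.
\end{equation}

\begin{lemma}\label{lem:profile}
There is a function $\psi$ such that $\psi_\tau:=e^{\tau\partial^2}(\psi+\eta m')$ and $\bar\psi:=\eta^{-1}\int_0^\eta\psi_\tau\,d\tau$ satisfy
\[
\psi_\eta=\psi,\qquad\bar\psi'=-m.
\]
Each $m_\tau$ is Lipschitz, and for $0\le\tau\le\eta$,
\begin{equation}\label{eq:profile}
\begin{gathered}
|\psi_\tau-e^{-\phi}|\lesssim\sqrt\theta\,\chi e^{-\phi},\qquad
|\psi_\tau'|\lesssim\ell^{-1}\sqrt{\eta/\tau}\,\chi e^{-\phi}\quad(\tau>0),\\
|m_\tau|\lesssim\phi'e^{-\phi},\qquad|m_\tau'|\lesssim\ell^{-2}\one_{(0,\infty)}e^{-\phi}.
\end{gathered}
\end{equation}
\end{lemma}

Let $\Omega=\{s<\ell\}$. This is a convex domain with $C^{1,1}$ boundary and outer normal $n$. On $\Omega$ we have $e^{-1}\le\mu e^{\tf}\le1$.

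\begin{lemma}\label{lem:wall}
There is a $1$ Lipschitz function $\varrho_0$ on $\R^d$ with $\ell\lesssim\varrho_0\le1$ and the following properties.

(i) Let $u\in H^2(\Omega)$ satisfy $n\cdot A\nabla u=0$ on $\partial\Omega$. Uniformly in $a\ge0$,
\[
\int_\Omega(\varrho_0+a)|\nabla^2u|^2d\mu\lesssim\int_\Omega(\varrho_0+a)\Big(|\dv(A\nabla u)|^2+\varrho_0^{-2}|\nabla u|^2\Big)d\mu.
\]

(ii) For $\ell\le t\le1$, $\mu(\varrho_0<t)\lesssim t^3$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\textbf{Forgetting the starting point.} Let $x\in\cC_{\Lambda\ell}$. Since $\mu(\cC)\ge1/2$ and $|\cC|\le(2R)^d$, we have $\min_{\cC}V\le\log(2(2R)^d)$. The oscillation of $V$ on $\cC_{\Lambda\ell}$ is $O(1)$, so $V(x)\le O(1)$. Let $p$ be the Gaussian density with mean $T_\eta x$ and covariance $2\eta I$. By~\eqref{eq:commute},
\[
\int p^2/\mu\le\eta^{-d/2}\,e^{\eta\Delta}(1/\mu)(T_\eta x)\le6\eta^{-d/2}e^{V(x)}\le e^{O(1)}.
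\]
Cauchy--Schwarz, a change of variables by $T_\eta$, and Lemma~\ref{lem:mix} give
\[
\Big|v_{k+1}(T_\eta x)-\int v_k\,d\hat\mu\Big|\le\int p\,\Big|v_k\circ T_\eta-\int v_k\,d\hat\mu\Big|\le e^{O(1)-\lambda_*k\eta/8}.
\]
Choose $1\le t_0\lesssim1$ so that the right side is at most $\eta$ for $k=k_1:=\lfloor t_0/\eta\rfloor$.

\textbf{Summing the errors.} Let $\kappa$ be as in Lemma~\ref{lem:defect}. Apply~\eqref{eq:adm} to $\varrho^{-1/2}$ and to the components of $\varrho^{1/2}\nabla v_k$. Since $\varrho$ is $1$ Lipschitz and at most $2$, and since $\eta\kappa\le1$,
\[
\int\frac\kappa\varrho\,d\mu\lesssim\int\varrho^{-3}d\mu\lesssim1,\qquad
\int\kappa\varrho\big(|\nabla v_k|^2+\eta|\nabla^2v_k|^2\big)d\mu\lesssim\cN(v_k)^2.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:trunc}(i), the right side of~\eqref{eq:defect} for $F=v_k$ is $O(\eta^{3/2}\cN(v_k)+\eta^3)$. Lemma~\ref{lem:sum} therefore yields
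\[
\Big|\int v_{k_1}d\hat\mu-\int v_0\,d\hat\mu\Big|\le\sum_{k<k_1}\Big|\int(Qv_k-v_k)\,d\hat\mu\Big|\lesssim\sqrt\eta.
\]
Moreover,
\[
\|e^{\eta\Delta}\mu-\mu\|_{L^1}\lesssim\sqrt\eta\int|\nabla V|\,d\mu\lesssim\sqrt\eta\,\big(1+\mu(\cC^c)/\ell\big)\lesssim\sqrt\eta.
\]
Together with $\TV(\hat\mu,\mu)\lesssim\sqrt\eta$, this gives $\int v_0\,d\hat\mu=\int g\,d\mu+O(\sqrt\eta)$.

\textbf{Returning to the algorithm.} All bounds are uniform in $g$. By~\eqref{eq:value}, the truncated chain started anywhere in $\cC_{\Lambda\ell}$ is within $O(\sqrt\eta)$ of $\mu$ in total variation after $K_0=k_1+2$ steps. Condition~\eqref{eq:regime} gives $K_0\le\eta^{-2}$ and $(K-K_0)\eta\ge1$. Start the truncated chain at $x_{K-K_0}$ and drive it with the noise of~\eqref{eq:alg}. By Lemma~\ref{lem:trunc}(ii), with probability at least $1-2\eta$ it starts in $\cC_{\Lambda\ell}$ and agrees with~\eqref{eq:alg} up to time $K$. Thus $\TV(\nu_K,\mu)\lesssim\sqrt\eta$, and Lemma~\ref{lem:trunc}(i) gives both assertions. \qed

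\subsection{Proof of Proposition~\ref{prop:upper}}\label{pf:upper}
The stated choice gives $\log(1/\eta)\le(2+2a)\Gamma_\ep$, so $\Gamma\le(3+2a)\Gamma_\ep$. Since $\Gamma_\ep\ge2$, a large universal $a$ makes $\Gamma^c\le\Gamma_\ep^{a/2}$. Then~\eqref{eq:regime} holds and $\Gamma^c\sqrt\delta\le\ep$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}
Suppose $\TV(\nu_K,\pi)\le\ep$. Then $K\ge1$, because $\nu_0$ is a point mass.

\textbf{The stepsize is small.} Fix a vector $h$ of length $\sqrt{2\eta}$. A Gaussian density $p$ with covariance $2\eta I$ satisfies $p(x)^2=e\,p(x-h)p(x+h)$. Hence
\[
p(x)\le\frac1{2E_{\cC}}p(x-h)+\frac{3E_{\cC}}2p(x+h).
\]
The density of $\nu_K$ is a mixture of such Gaussians, so it obeys the same inequality. Integrate it over $\mathcal A=\{x\in\cC:x+h\notin\cC\}$. Since $\pi(\mathcal A+h)=0$ and $\pi(\mathcal A-h)\le E_{\cC}\pi(\mathcal A)$,
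\[
\pi(\mathcal A)-\ep\le\tfrac12\pi(\mathcal A)+\tfrac12\ep+\tfrac32E_{\cC}\ep,\qquad\text{so}\qquad\pi(\mathcal A)\le6E_{\cC}\ep.
\]
Every chord of $\cC$ parallel to $h$ has length at most $2R$, so $\pi(\mathcal A)\ge E_{\cC}^{-1}\min\{1,|h|/(2R)\}$. As $6E_{\cC}^2\ep<1$, we obtain $\eta\le72R^2E_{\cC}^4\ep^2$.

\textbf{The elapsed time is not small.} Suppose $K\eta\le t_*$. By Doob's maximal inequality, all partial sums of $\sqrt{2\eta}\,\xi_k$ up to time $K$ have norm at most $r_0$ with probability at least $1-2dK\eta/r_0^2\ge3/4$. The penalty gradient vanishes on $\cC$, so on this event induction gives $|x_k|\le r_0+k\eta G\le2r_0$ for $k\le K$. But $\pi(|x|\le2r_0)\le E_{\cC}(2r_0/r)^d\le1/4$, which contradicts $\ep<1/2$. Hence $K>t_*/\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{pf:trunc}
(i) On $B(0,R+1)$, the inequality $V\le V_\delta$ follows from $\phi(t)\le t_+^2/\delta$. Outside this ball, $s\ge1$, $|f-\tf|\lesssim s^2$, and $\phi(s)\le s^2/(2\delta)$, so it holds there too.

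Since $\cC_t\subset(1+t/r)\cC$, a dilation gives $\int_{\cC_t}e^{-\tf}\le e^{N_1t}\mu(\cC)$, where $N_1=(d+R\|\nabla\tf\|_\infty)/r\lesssim1$. For continuous decreasing $q$ with $q(0)=1$ and $q(\infty)=0$, it follows that
\begin{equation}\label{eq:dilation}
\int q(s_+)e^{-\tf}dx\le\mu(\cC)\Big(1+N_1\int_0^\infty q(t)e^{N_1t}dt\Big).
\end{equation}
The choice $q=e^{-\phi}$ gives $\TV(\mu,\pi)=\mu(\cC^c)\lesssim\ell$. The choice $q=e^{-\phi/2}$ gives $\mu(\cC_{\Lambda\ell}^c)\le2e^{-\Lambda^2/2}\le\eta^3$. Finally, $\int e^{-V_\delta}\le1$, so $\pi_\delta\ge\mu$ on $\cC_{\Lambda\ell}$ and $\TV(\mu,\pi_\delta)\le\eta^3$.

(ii) Let $y=x-\eta(I+J(x))\nabla V_\delta(x)$. Then
\[
y-\mathcal P_{\cC}x=\big((1-2\theta)I-2\theta J\big)(x-\mathcal P_{\cC}x)-\eta(I+J)\nabla f(x).
\]
The matrix in the first term has operator norm at most $\sqrt{(1-2\theta)^2+4\theta^2M_J^2}\le1-3\theta/2$. The second term is $O(\theta\ell^2(1+s_+(x)))$. Therefore $s_+(y)\le(1-\theta)s_+(x)+\theta\ell$, and $S(y)\le(1-\theta)S(x)+\theta\delta$. Using $S(y+h)\le|y-\mathcal P_{\cC}y+h|^2$ and evaluating the Gaussian integral, we get
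\[
\mathbb E\big[e^{S(x_{k+1})/(8\delta)}\mid x_k=x\big]\le(1-\tfrac\theta2)^{-d/2}\exp\frac{S(y)}{8\delta(1-\theta/2)}\le\exp\Big((1-\tfrac\theta2)\frac{S(x)}{8\delta}+d\theta\Big).
\]
Jensen's inequality and iteration give
\[
\log\mathbb E\big[e^{S(x_k)/(8\delta)}\mid x_0\big]\le e^{-k\theta/2}S(x_0)/(8\delta)+2d.
\]
With probability at least $1-\eta$, $S(x_0)\le(1+\mathbb ES(x_0))/\eta$. For such $x_0$ and $k\eta\ge1$, the right side is at most $2d+1$, because $k\theta/2\ge1/(2\delta)\ge2\Gamma$. Then $\mathbb P(s(x_k)>\Lambda\ell\mid x_0)\le e^{2d+1-\Lambda^2/8}\le\eta^3$. A union bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:defect}}\label{pf:defect}
With the functions of Lemma~\ref{lem:profile}, put $p_\tau=\psi_\tau(s)e^{-\tf}$ and $\bar p=\bar\psi(s)e^{-\tf}$. Then
\begin{equation}\label{eq:close}
|p_\tau-\mu|+|\bar p-\mu|\lesssim\sqrt\theta\,\chi(s)\mu\le\sqrt\eta\,\kappa_*\mu.
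\end{equation}
Since $\int\kappa_*d\mu\lesssim1$, the density $\hat\mu=p_0/\int p_0$ has the first two properties. It suffices to prove~\eqref{eq:defect} for $p_0$. Write $\approx$ for equality up to the right side of~\eqref{eq:defect}, with some admissible $\kappa$ that does not depend on $F$. Symmetry of the heat kernel gives
\begin{equation}\label{eq:split}
\int(QF-F)p_0=\int_0^\eta\!\!\int\Delta F\;e^{t\Delta}p_0\,dx\,dt-\int_0^\eta\!\!\int B_J\cdot(\nabla F\circ T_\tau)\;e^{\eta\Delta}p_0\,dx\,d\tau.
\end{equation}

\textbf{The heat step.} Since $|n|=1$, for $\tau>0$ we have, as measures,
\[
(\Delta-\partial_\tau)p_\tau=\psi_\tau'(s)e^{-\tf}(\Delta s-2n\cdot\nabla\tf)+\psi_\tau(s)\Delta e^{-\tf}=O\big(\sqrt{\eta/\tau}\,\mu\,\mathfrak k\big).
\]
Duhamel's formula and~\eqref{eq:commute} give $|e^{t\Delta}p_0-p_t|\lesssim\eta\kappa_t\mu$. Insert this in~\eqref{eq:split}. As $\eta|B_J|\le\sqrt\eta$ and $T_\tau$ is a shift,
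\begin{equation}\label{eq:afterheat}
\int(QF-F)p_0\approx\eta\int\bar p\,\Delta F-\int_0^\eta\!\!\int\psi(s)e^{-\tf}B_J\cdot(\nabla F\circ T_\tau)\,dx\,d\tau.
\end{equation}

\textbf{The drift step.} Fix $\tau\le\eta$. Let $\mathcal M=m_\tau(s)n$ and $\mathcal G_\tau=e^{-\tf}A^\top(\mathcal M+\psi(s)\nabla\tf)$. We claim that, almost everywhere and with uniformly admissible $\kappa$,
\begin{equation}\label{eq:flux}
\psi(s)e^{-\tf}B_J=(\mathcal G_\tau\circ T_\tau)\det DT_\tau+O(\eta\ell^{-1}\kappa\mu).
\end{equation}
First, $DB_J=\phi''(s)A^\top nn^\top+O(\kappa_*)$ and $n\cdot A^\top n=1$. Hence
\begin{equation}\label{eq:det}
\det DT_\tau=1-\tau\phi''(s)+O(\eta\kappa_*),\qquad|T_\tau x-x|\lesssim\eta\kappa_*(x).
\end{equation}
Next, split the displacement into a normal part, a tangential part, and a remainder:
\[
z=x-\tau\nabla\Psi(x),\qquad h=-\tau J(x)\nabla\Psi(x),\qquad T_\tau x=z+h+O(\eta).
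\]
If $x\notin\cC$, then $z$ lies outside $\cC$ on the same normal ray. By~\eqref{eq:m},
\begin{equation}\label{eq:normal}
\big(1-\tau\phi''(s(x))\big)\mathcal M(z)=\psi(s(x))\nabla\Psi(x).
\end{equation}
If $x\in\cC$, both sides vanish and $h=0$.

For $x\notin\cC$ we have $h\perp n(z)$. By convexity, $s(z+uh)\ge s(z)>0$ for $u\in[0,1]$, and so $|h|\lesssim\eta\,\phi'(s(z+uh))$. Put $\kappa'(x)=\int_0^1\kappa_*(z+uh)\,du$. Each map $x\mapsto z+uh$ is a shift. Thus $\kappa'$ is admissible, and for almost every $x$ we may integrate $\nabla^2s$ along the segment. This gives
\[
|n(z+uh)-n(z)|\lesssim\eta\kappa'(x),\qquad 0\le s(z+h)-s(z)\lesssim\eta\kappa'(x)|h|.
\]
By~\eqref{eq:profile} and $|h|\le\ell$, we get $|\mathcal M(z+h)-\mathcal M(z)|\lesssim\eta\ell^{-1}\kappa'(x)e^{-\Psi(x)}$. By~\eqref{eq:s} and~\eqref{eq:profile}, $\mathcal M$ is Lipschitz with $|D\mathcal M|\lesssim\ell^{-2}\chi(s)e^{-\Psi}$, which handles the remainder $O(\eta)$. Therefore
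\[
\mathcal M(T_\tau x)=\mathcal M(z)+O\big(\eta\ell^{-1}(\kappa'+\kappa_*)(x)\,e^{-\Psi(x)}\big).
\]
Between $x$ and $T_\tau x$, the matrix $e^{-\tf}A^\top$ changes by $O(\eta\kappa_*e^{-\tf})$, and $\psi(s)\nabla\tf$ changes by $O(\eta\ell^{-1}\kappa_*e^{-\Psi})$. Also $|\mathcal M|\lesssim\ell^{-1}e^{-\Psi}$ and $\tau\phi''(s)\lesssim\eta\ell^{-1}\kappa_*$. Combining these bounds with~\eqref{eq:det} and~\eqref{eq:normal} proves~\eqref{eq:flux}.

\textbf{Cancellation.} Because $\bar\psi'=-m$, \eqref{eq:close} gives
\[
\frac1\eta\int_0^\eta\mathcal G_\tau\,d\tau=-A^\top\nabla\bar p+(p_\eta-\bar p)A^\top\nabla\tf=-A^\top\nabla\bar p+O(\sqrt\eta\,\kappa_*\mu).
\]
Insert~\eqref{eq:flux} in~\eqref{eq:afterheat}, use $\eta/\ell\le\sqrt\eta$, and change variables by $T_\tau$. With~\eqref{eq:divform}, we obtain
\[
\int(QF-F)p_0\approx\eta\int\big(\bar p\,\Delta F+\nabla\bar p\cdot A\nabla F\big)=-\eta\int\bar p\;b\cdot\nabla F.
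\]
The last equality also holds with $e^{-V_\delta}$ in place of $\bar p$. Its left side is then $-\eta\int e^{-V_\delta}J\nabla V_\delta\cdot\nabla F$, which vanishes by Assumption~\ref{as:J}. So we may replace $\bar p$ by $\bar p-e^{-V_\delta}$ in the last integral. By~\eqref{eq:close} and Lemma~\ref{lem:trunc}(i), $|\bar p-e^{-V_\delta}|\lesssim(\sqrt\eta\,\kappa_*+\one_{\{s>\Lambda\ell\}})\mu$. This proves~\eqref{eq:defect}. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}\label{pf:mix}
Put $\mathcal V_k=\Var_{\hat\mu}(v_k)$ and $\mathcal E_k=\int(|\nabla v_k|^2+\eta|\nabla^2v_k|^2)\,d\hat\mu$. If $\int F\,d\pi=0$, then~\eqref{eq:poincare} and~\eqref{eq:BL} give
\[
\int F^2d\mu\le\lambda_*^{-1}\int|\nabla F|^2d\mu+O(\ell)\|F\|_H^2.
\]
Since $\hat\mu/\mu=1+O(\sqrt\theta)$, it follows that $\mathcal V_k\le2\mathcal E_k/\lambda_*$.

For bounded $F$ and $u=e^{\eta\Delta}F$, Bessel's inequality for the Hermite polynomials of degree at most two reads
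\begin{equation}\label{eq:bessel}
e^{\eta\Delta}(F^2)\ge u^2+2\eta|\nabla u|^2+2\eta^2|\nabla^2u|^2.
\end{equation}
Let $v=v_k-\int v_k\,d\hat\mu$. Taking $F=v\circ T_\eta$ gives $\int Q(v^2)\,d\hat\mu\ge\mathcal V_{k+1}+2\eta\mathcal E_{k+1}$.

Now apply~\eqref{eq:defect} to $v^2$. By~\eqref{eq:adm}, \eqref{eq:BL}, and Cauchy--Schwarz, its three contributions satisfy
\begin{gather*}
\int\eta\kappa|\nabla v|^2d\mu\lesssim\sqrt\theta\,\mathcal E_k,\qquad
\int_{\cC^c}|v||\nabla v|\,d\mu\lesssim\sqrt\ell\,\|v\|_H^2,\\
\int\kappa|v|\big(\sqrt\eta\,|\nabla v|+\eta|\nabla^2v|\big)d\mu\lesssim\theta^{1/4}\|v\|_H\,\mathcal E_k^{1/2}.
\end{gather*}
Since $\|v\|_H^2\lesssim\mathcal E_k$, we conclude that $\mathcal V_{k+1}+2\eta\mathcal E_{k+1}\le\mathcal V_k+\frac\eta2\mathcal E_k=:\mathcal H_k$. The left side is at least $(1+\lambda_*\eta/2)\mathcal H_{k+1}$. Also $\mathcal H_0\le1$, by~\eqref{eq:bessel} with $F=g$. Hence $\mathcal V_k\le(1+\lambda_*\eta/2)^{-k}\le e^{-\lambda_*k\eta/4}$. \qed

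\subsection{Proof of Proposition~\ref{prop:hess}}\label{pf:hess}
Let $N$ be a power of $\Gamma$, to be fixed in Step~3. Until then, implied constants do not depend on $N$. We may assume $N^2\ell\le1$. Set
\[
\varrho=\varrho_0+N^2\ell,\qquad\gamma=(N\ell)^{-2},\qquad Y=\|\cL v\|_{(1)}+\|\nabla v\|_{(-1)}.
\]
Summing Lemma~\ref{lem:wall}(ii) over dyadic $t$ gives $\int\varrho^{-3}d\mu\lesssim\log(1/\ell)\lesssim1$. Note that $1/\varrho\le\sqrt\gamma/N$ and $\|\cdot\|_{(1)}\le2\|\cdot\|_{(-1)}$.

\textbf{Step 1: a reflected problem.} We use the following classical result~\cite[Section~2.4.2]{Gri85}. On a bounded $C^{1,1}$ domain, let $b$ be bounded and measurable, let $\gamma>0$, and let $\mathbf l$ be a Lipschitz field that is nowhere tangent to the boundary. Then $\gamma u-\Delta u-b\cdot\nabla u=F$, with $\mathbf l\cdot\nabla u=0$ on the boundary, has a solution $u\in H^2$ for each $F\in L^2$. Only existence is needed. Taking $\mathbf l=A^\top n$, we find $u\in H^2(\Omega)$ with
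\[
-\dv(A\nabla u)=\gamma E\ \text{ in }\Omega,\qquad n\cdot A\nabla u=0\ \text{ on }\partial\Omega,\qquad E:=v-u.
\]
Test this equation with $wE$, where $w=e^{-\tf}/\varrho$:
\[
\gamma\int_\Omega wE^2=\int_\Omega\nabla(wE)\cdot A(\nabla v-\nabla E).
\]
Here $\nabla E\cdot A\nabla E=|\nabla E|^2$ and $|\nabla w|\lesssim w\sqrt\gamma/N$. For large $N$, Young's inequality gives $\int_\Omega w|\nabla E|^2\lesssim\int_\Omega w|\nabla v|^2$. Hence $\|\one_\Omega\nabla u\|_{(-1)}\lesssim Y$. Since $\varrho/\varrho_0\lesssim N^2$, Lemma~\ref{lem:wall}(i) yields
\begin{equation}\label{eq:Z}
Z:=\|\one_\Omega\nabla^2u\|_{(1)}+\|\one_\Omega\nabla u\|_{(-1)}\lesssim\gamma\|\one_\Omega E\|_{(1)}+N^2Y.
\end{equation}

\textbf{Step 2: extension.} Let $\iota$ be the inversion of $\cC_\ell=\overline\Omega$. Put $z=\nabla u$ in $\Omega$. For $x\notin\Omega$, define
\[
z(x)=\nabla u(\iota x),\qquad u(x)=u(\iota x)+z(x)\cdot(x-\iota x),\qquad E=v-u.
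\]
Then $u,z\in H^1_{\rm loc}(\R^d)$, and $\nabla u-z=Dz^\top(x-\iota x)$ outside $\Omega$. There, $1\le\mathsf g\le1+s/r$ and $|x-\iota x|\lesssim s$. Since $(1+s/\ell)^3e^{O(s)-\phi(s)}\lesssim1$, \eqref{eq:iota} gives
\[
(1+s/\ell)^2\varrho^{j}\mu\lesssim\big((\varrho^{j}\mu)\circ\iota\big)\,|\det D\iota|\quad\text{outside }\Omega,\qquad j=\pm1.
\]
A change of variables now shows that
\begin{equation}\label{eq:ext}
\|Dz\|_{(1)}+\|z\|_{(-1)}+\ell^{-1}\|\nabla u-z\|_{(1)}\lesssim Z.
\end{equation}

The function $F=\sqrt\varrho\;n\cdot Az$, defined outside $\cC$, vanishes on $\partial\Omega$. We bound it on each side of $\partial\Omega$. Outside $\Omega$ we have $|\nabla^2s|^2\le\Delta s/\ell\le\kappa_*$. So~\eqref{eq:adm} and~\eqref{eq:ext} give $\|\one_{\Omega^c}\nabla F\|_{(0)}\lesssim Z$. Applying~\eqref{eq:BL} to $\one_{\Omega^c}F$ then gives $\|\one_{\Omega^c}F\|_{(0)}\lesssim\ell Z$.

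On $\Omega\setminus\cC$, put $F_1=Fe^{-\tf/2}$. Integrate $\dv((s-a)F_1^2n)$ over $\{a<s<\ell\}$, use $\Delta s\ge0$, and let $a\downarrow0$. This gives
\[
\|F_1\|_{L^2(\Omega\setminus\cC)}\le2\ell\,\|n\cdot\nabla F_1\|_{L^2(\Omega\setminus\cC)}\lesssim\ell Z,
\]
where no curvature term appears because $\nabla^2s\,n=0$. As $\nabla\Psi=\phi'(s)n$ and $\phi'\lesssim1/\ell$, we conclude that
\begin{equation}\label{eq:divz}
\|\nabla V\cdot Az\|_{(1)}+\|\dv_V(Az)\|_{(1)}\lesssim Z.
\end{equation}

\textbf{Step 3: comparison.} Let $y=\nabla v-z$. By~\eqref{eq:ext}, $\|y-\nabla E\|_{(1)}\lesssim\ell Z$. On $\cC$ we have $\dv_V(Az)=-\gamma E-\nabla\tf\cdot A\nabla u$. Together with~\eqref{eq:divform} and~\eqref{eq:divz}, this gives
\begin{equation}\label{eq:yeq}
\dv_V(Ay)=\gamma E\one_{\cC}+G_1+G_2\one_{\cC^c},\qquad\|G_1\|_{(1)}\lesssim Y,\quad\|G_2\|_{(1)}\lesssim Z.
\end{equation}
Put $X=\|\nabla E\|_{(1)}+\sqrt\gamma\,\|E\|_{(1)}<\infty$. By the definitions, and by~\eqref{eq:BL} applied to $\sqrt\varrho E$,
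\[
\|E\|_{(1)}\le N\ell X,\qquad\|E\|_{(-1)}\le X/N,\qquad\|\one_{\cC^c}E\|_{(1)}\lesssim\sqrt N\ell X.
\]
Multiply~\eqref{eq:yeq} by $\varrho E\mu$ and integrate by parts:
\[
\|\nabla E\|_{(1)}^2+\gamma\|\one_{\cC}E\|_{(1)}^2\lesssim\ell ZX+\|E\|_{(-1)}(X+\ell Z)+Y\|E\|_{(1)}+Z\|\one_{\cC^c}E\|_{(1)}.
\]
Adding $\gamma\|\one_{\cC^c}E\|_{(1)}^2\lesssim X^2/N$ gives $X^2\lesssim X^2/N+\ell X(NY+\sqrt NZ)$. For large $N$, therefore, $X\lesssim\ell(NY+\sqrt NZ)$. Then~\eqref{eq:Z} becomes
\[
Z\lesssim\frac X{N\ell}+N^2Y\lesssim\frac Z{\sqrt N}+N^2Y.
\]
Fix $N$ large enough to absorb the first term. We obtain $Z\lesssim Y$ and $\|y\|_{(1)}\lesssim\ell Y$.

\textbf{Step 4: the terms of $\cN(v)$.} Since $B_J\cdot\nabla v=\nabla V\cdot A(z+y)$, \eqref{eq:divz} gives $\|B_J\cdot\nabla v\|_{(1)}\lesssim Y$. Hence also $\|\Delta v\|_{(1)}\lesssim Y$. Apply the identity
\[
\int|D\tilde y|^2=\int(\dv\tilde y)^2+\tfrac12\int|D\tilde y-D\tilde y^\top|^2,\qquad\tilde y\in H^1(\R^d;\R^d),
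\]
to $\tilde y=\sqrt{\varrho\mu}\,y$. The weight is moderate, $\dv y=\Delta v-\dv z$, and $Dy-Dy^\top=Dz^\top-Dz$. Thus $\|Dy\|_{(1)}\lesssim Y+\ell^{-1}\|y\|_{(1)}\lesssim Y$, and so $\|\nabla^2v\|_{(1)}\lesssim Y$.

Finally, let $y_1=\sqrt\varrho\,A\nabla v$. Two integrations by parts give the Bochner identity
\[
\int y_1\cdot\nabla^2V\,y_1\,d\mu=\int\big[(\dv_Vy_1)^2-\tr(Dy_1Dy_1)\big]d\mu\lesssim Y^2.
\]
As $0\preceq\nabla^2\Psi\preceq2I/\ell^2$ and $\nabla^2\tf=O(1)$, this implies $\ell\|\nabla^2V\,A\nabla v\|_{(1)}\lesssim Y$. The other terms of $\nabla(B_J\cdot\nabla v)$ are $O(\ell^{-1}(|\nabla^2v|+|\nabla v|))$, which we have already bounded. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}\label{pf:sum}

\textbf{A parabolic estimate.} We use a weighted form of de Simon's Fourier argument~\cite{dS64}. Let $v$ be complex valued and bounded, with bounded first and second derivatives. Let $\xi\in\R$ and $G=i\xi v-\cL v$. By~\eqref{eq:divform}, for $j=\pm1$,
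\[
i\xi\|v\|_{(j)}^2+\int\varrho^j\,\nabla\bar v\cdot A\nabla v\,d\mu=\int\varrho^jG\bar v\,d\mu+O\big(\|\nabla v\|_{(j)}\|v\|_{(j-2)}\big).
\]
The real part of $\nabla\bar v\cdot A\nabla v$ is $|\nabla v|^2$. Real parts for $j=-1$ give $\|\nabla v\|_{(-1)}\lesssim\|G\|_{(1)}+\|v\|_{(-3)}$. Real and imaginary parts for $j=1$ give
\[
|\xi|\|v\|_{(1)}^2\lesssim\|G\|_{(1)}\|v\|_{(1)}+\|v\|_{(-1)}^2\le\|v\|_{(1)}\big(\|G\|_{(1)}+\|v\|_{(-3)}\big).
\]
Hence $\|\cL v\|_{(1)}+\|\nabla v\|_{(-1)}\lesssim\|G\|_{(1)}+\|v\|_{(-3)}$. Plancherel's theorem in time and Proposition~\ref{prop:hess} now yield
\begin{equation}\label{eq:parabolic}
\int_\R\cN(W(t))^2dt\lesssim\int_\R\Big(\|(\partial_t-\cL)W\|_{(1)}^2+\|W\|_{(-3)}^2\Big)dt.
\end{equation}
This holds whenever $W(t)\in C_b^\infty$, $W$ is Lipschitz in $t$, and the supremum norms of $W,\partial_tW,\nabla W,\nabla^2W$ decay exponentially in $|t|$.

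\textbf{Interpolation.} Write $\cN_k=\cN(v_k)$ and $a_k=(v_k-v_k\circ T_\eta)/\eta$. Split $a_k=a_k^{(1)}+a_k^{(2)}$ with $a_k^{(1)}=B_J\cdot\nabla v_k$. Taylor's formula, $\eta|B_J|^2\lesssim\theta$, and changes of variables by shifts give
\[
\|a_k^{(1)}\|_{(1)}+\ell\|\nabla a_k^{(1)}\|_{(1)}\le\cN_k,\qquad\|a_k^{(2)}\|_{(1)}\lesssim\theta\cN_k.
\]
For $t=k\eta+\tau$ with $0\le\tau\le\eta$, define $U(t)=e^{\tau\Delta}(v_k-\tau a_k)$. It joins $v_k$ to $v_{k+1}$. Also $|U|\le1$, because $v_k-\tau a_k$ is a convex combination of $v_k$ and $v_k\circ T_\eta$. By~\eqref{eq:heat},
\begin{equation}\label{eq:gradU}
\|\nabla(U(t)-v_k)\|_{(1)}\lesssim\sqrt\eta\,\cN_k.
\end{equation}
We have
\[
(\partial_t-\cL)U=B_J\cdot\nabla(U-v_k)+(1-e^{\tau\Delta})a_k^{(1)}-e^{\tau\Delta}a_k^{(2)},
\]
so~\eqref{eq:heat} and~\eqref{eq:gradU} give
\begin{equation}\label{eq:residual}
\|(\partial_t-\cL)U(t)\|_{(1)}\lesssim\sqrt\theta\,\cN_k.
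\end{equation}
Next, $v_{k+1}=e^{(\eta-\tau)\Delta}U(t)-(\eta-\tau)e^{\eta\Delta}a_k$. Hence
\[
\|\Delta v_{k+1}\|_{(1)}\lesssim\|\Delta U(t)\|_{(1)}+\sqrt\eta\,\|\nabla a_k^{(1)}\|_{(1)}+\|a_k^{(2)}\|_{(1)}\lesssim\cN(U(t))+\sqrt\theta\,\cN_k.
\]
The same bound holds for $\|B_J\cdot\nabla v_{k+1}\|_{(1)}$ and $\|\nabla v_{k+1}\|_{(-1)}$, by~\eqref{eq:gradU} and $|B_J|+1/\varrho\lesssim1/\ell$. Proposition~\ref{prop:hess} gives
\begin{equation}\label{eq:next}
\cN_{k+1}\lesssim\cN(U(t))+\sqrt\theta\,\cN_k,\qquad k\eta\le t\le(k+1)\eta.
\end{equation}

\textbf{Summation.} Let $\zeta(t)=t(t+\eta)^{-1/2}e^{-t/t_0}$ for $t\ge0$, and $\zeta=0$ for $t<0$. Then $\int(\zeta^2+\zeta'^2)\lesssim1$. The numbers $\alpha_k=\int_{k\eta}^{(k+1)\eta}\zeta^2$ are comparable to $\eta^2(k+1)e^{-2k\eta/t_0}$ within universal factors. Proposition~\ref{prop:hess} gives the crude bound $\cN_k\lesssim1/\eta$. Thus $\Sigma=\sum_k\alpha_k\cN_k^2$ is finite and $\alpha_0\cN_0^2\lesssim1$.

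Apply~\eqref{eq:parabolic} to $W=\zeta U$. Since $|U|\le1$ and $\int\varrho^{-3}d\mu\lesssim1$, \eqref{eq:residual} and~\eqref{eq:next} give $\Sigma\lesssim1+\theta\Sigma$. So $\Sigma\lesssim1$, and by Cauchy--Schwarz,
\[
\eta\sum_{k\le t_0/\eta}\cN_k\lesssim\Sigma^{1/2}\Big(\sum_{k\le t_0/\eta}\frac1{k+1}\Big)^{1/2}\lesssim1.\qquad\qed
\]

\section{Proofs of the Supporting Lemmas}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:layer}}
By monotone convergence, it suffices to treat Lipschitz $q$ with compact support in $(-r/2,\infty)$, or in $(0,\infty)$ for the second bound. Let $Y=2x/(r+s_+)$, so that $|Y|+|DY|\lesssim1$. Convexity gives $x\cdot n\ge s(x)-s(0)\ge s(x)+r$. Hence $Y\cdot n>1$ on $\{s>-r/2\}$. Put $\bar q(t)=\int_t^\infty q$. For $G\ge0$ in $W^{1,1}_{\rm loc}$,
\begin{equation}\label{eq:T1}
\int q(s)G\le-\int GY\cdot\nabla(\bar q(s))\lesssim\int\bar q(s)(G+|\nabla G|).
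\end{equation}
For $q=e^{-\phi}\one_{(0,\infty)}$, convexity of $\phi$ gives $\bar q\le e^{-\phi}\int_0^\infty e^{-\phi}\lesssim\ell e^{-\phi}$. Taking $G=F^2e^{-\tf}$ proves (ii).

For (i), let $s_j$ be mollifications of $s$. They are convex, and on each compact subset of $\{s>-r/2\}$ they satisfy $Y\cdot\nabla s_j\ge1$ for large $j$. We have
\[
\dv\big((Y\cdot\nabla s_j)\nabla s_j\big)=(Y\cdot\nabla s_j)\Delta s_j+\nabla s_j\cdot DY\,\nabla s_j+\tfrac12Y\cdot\nabla|\nabla s_j|^2.
\]
The last term tends to zero in distributions, because $|\nabla s_j|^2\to1$ in $L^1_{\rm loc}$. Therefore
\[
\Delta s\le\dv\big((Y\cdot n)n-Y\big)+O(1)\qquad\text{on }\{s>-r/2\}.
\]
The field on the right is orthogonal to $n$. Testing with $q(s)G$, for smooth $G\ge0$, thus produces no derivative of $q$:
\begin{equation}\label{eq:T2}
\int q(s)G\,\Delta s\lesssim\int q(s)(G+|\nabla G|).
\end{equation}

Outside $\cC$, let $\omega_T=\omega-(n\cdot\omega)n$, and let $h$ be $n\cdot\omega$ truncated to $[-\sigma,\sigma]$. By~\eqref{eq:s}, almost everywhere,
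\[
\omega_T\cdot\nabla h=\one_{\{|n\cdot\omega|\le\sigma\}}\partial_\omega^2s,\qquad\dv(q(s)\omega_T)=-q(s)(n\cdot\omega)\Delta s.
\]
Integration by parts and~\eqref{eq:T2} give
\begin{equation}\label{eq:T3}
\int q(s)G\,\one_{\{|n\cdot\omega|\le\sigma\}}\partial_\omega^2s\le\sigma\int q(s)(|\nabla G|+G\Delta s)\lesssim\sigma\int q(s)(G+|\nabla G|).
\end{equation}
Let $G$ be a translate of the heat kernel at time $t\le1$. Then $\int(G+|\nabla G|+|\nabla^2G|)\lesssim1/t$. Applying~\eqref{eq:T1} to $G+|\nabla G|$ gives $\int q(s)(G+|\nabla G|)\lesssim\|q\|_{L^1}/t$. Now~\eqref{eq:T2} and~\eqref{eq:T3} prove (i). \qed

\subsection{Proof of Lemma~\ref{lem:trace}}
(i) This is the usual form bound for potentials of Kato class; compare~\cite{AS82}. We may assume $W\ne0$. Let $h=\int_0^\infty e^{-t}e^{t\Delta}W\,dt>0$, so that $h-\Delta h=W$. Splitting the integral at $\eta^3$ and $1$ gives $h\le\eta+3\beta\log(1/\eta)+\beta\lesssim\beta$. For $F\in C_c^\infty$,
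\[
\int\frac WhF^2=\int F^2+\int\Big(2F\nabla F\cdot\frac{\nabla h}h-F^2\frac{|\nabla h|^2}{h^2}\Big)\le\int(F^2+|\nabla F|^2).
\]
The claim follows by density.

(ii) By~\eqref{eq:s} and $\phi'(t)\le2t_+/\delta$, we have $\eta\kappa_*\lesssim\theta$. Since $|n|=1$, we have $e^{u\Delta}\Delta s\lesssim u^{-1/2}$, and so
\[
\eta\kappa_t\lesssim\frac{\sqrt\eta}\ell\int_0^t\frac{d\tau}{\sqrt{\tau(t-\tau)}}\lesssim\sqrt\theta.
\]
This is the first condition in~\eqref{eq:adm}.

For $a\ge0$, let $w_a=e^{-|s_+-a|/\ell}$. We claim that $e^{u\Delta}(w_a\mathfrak k)\lesssim1/u$ for $0<u\le1$, uniformly in $a$. The constant term of $\mathfrak k$ contributes at most $1$. On $\{s>-r/2\}$, apply Lemma~\ref{lem:layer}(i) with $q(t)=\ell^{-1}\chi(t)e^{-|t_+-a|/\ell}\one_{\{t>-r/2\}}$, whose integral is at most $\Lambda+2$. On $\{s\le-r/2\}$, use $\ell^{-1}\chi(s)\lesssim1$ and $e^{u\Delta}\Delta s\lesssim u^{-1/2}$. This proves the claim.

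We have $\kappa_*\lesssim\mathfrak k$. Also $w_ae^{\tau\Delta}\mathfrak k\le3e^{\tau'\Delta}(w_a\mathfrak k)$ for $\tau\le2\eta$, by~\eqref{eq:commute} with the weight $1/w_a$. So both $\kappa=\kappa_*$ and $\kappa=\kappa_t$ satisfy $e^{u\Delta}(w_a\kappa)\lesssim1/u$. Part (i) and extension by inversion give
\[
\int_{\cC_a}w_a\kappa F^2dx\lesssim\int_{\cC_a}(F^2+|\nabla F|^2)\,dx.
\]
Integrate this against $\ell^{-1}e^{-\phi(a)}da$ over $a\ge0$. The resulting weights on the two sides satisfy
\[
\frac1\ell\int_{s_+}^\infty e^{-(a-s_+)/\ell-\phi(a)}da\ge\frac{e^{-\Psi}}{1+3\Lambda},\qquad\frac1\ell\int_{s_+}^\infty e^{-\phi(a)}da\lesssim e^{-\Psi}.
\]
Replacing $F$ by $Fe^{-\tf/2}$ proves the second condition in~\eqref{eq:adm}. \qed

\subsection{Proof of Lemma~\ref{lem:profile}}
Rescale the line so that $\ell=1$ and $\eta=\theta$. Let $k$ be the kernel with Fourier transform
\[
\hat k(\xi)=\frac{\theta\xi^2}{e^{\theta\xi^2}-1}.
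\]
The function $\xi^2/(e^{\xi^2}-1)$ is analytic in $|\operatorname{Im}\xi|<\sqrt\pi$ and decays rapidly along horizontal lines. Shifting the contour gives $|k(t)|\lesssim\theta^{-1/2}e^{-|t|/\sqrt\theta}$. We shall solve the linear equation
\begin{equation}\label{eq:profileeq}
\psi'=-k*m,
\end{equation}
where $m$ depends on $\psi$ through~\eqref{eq:m}. For $\psi=he^{-\phi}$, it reads
\[
h'=\mathcal Rh,\qquad\mathcal Rh:=\phi'h-e^\phi\,(k*m).
\]
Let $\|h\|=\sup|h|+\sup e^{|t|/\Lambda}|h'(t)|$. We claim that
\begin{equation}\label{eq:R}
|\mathcal Rh(t)|\lesssim\sqrt\theta\,e^{-|t|/\Lambda}\|h\|.
\end{equation}

Fix $t$ and put $p=\phi'(t)$. Replace $h$ by the constant $h(t)$, and $\phi$ by its tangent line at $t$. The flux~\eqref{eq:m} becomes
\[
m_\tau^0(u)=p\,h(t)\,e^{-\phi(t)-p(u-t)-\tau p^2}.
\]
Averaging in $\tau$ replaces $e^{-\tau p^2}$ by $(1-e^{-\theta p^2})/(\theta p^2)=1/\hat k(ip)$. Convolution with $k$ multiplies by $\hat k(ip)$. So the average $m^0$ satisfies $(k*m^0)(t)=p\,h(t)e^{-\phi(t)}$, which gives
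\[
\mathcal Rh(t)=e^{\phi(t)}\big(k*(m^0-m)\big)(t).
\]
Now $m_\tau(u)$ is the value of $\phi'he^{-\phi}/(1-\tau\phi'')$ at the point $x$ with $x=u+\tau\phi'(x)$. We have $0\le\phi'\le3\Lambda$, $\phi''(x)\lesssim e^{-|x|/\Lambda}$, and $|h'(x)|\le e^{-|x|/\Lambda}\|h\|$. Comparing the factors one at a time gives
\[
|m_\tau(u)-m_\tau^0(u)|\lesssim(|u-t|+\theta)\,e^{4\Lambda|u-t|}\,e^{-|t|/\Lambda-\phi(t)}\|h\|.
\]
Integration against $|k(t-u)|$ proves~\eqref{eq:R}.

By~\eqref{eq:R}, the map $h\mapsto1+\int_{-\infty}^{\,\cdot}\mathcal Rh$ is a contraction for $\|\cdot\|$. Its fixed point solves~\eqref{eq:profileeq} and satisfies $|h-1|+|h'|\lesssim\sqrt\theta\chi$. In particular, $|\psi-e^{-\phi}|\lesssim\sqrt\theta\chi e^{-\phi}$ and $|\psi'|\lesssim\chi e^{-\phi}$.

The function $\phi''$ is Lipschitz on $(0,\infty)$, and $\phi'$ vanishes on $(-\infty,0]$. Hence~\eqref{eq:m} shows that $m_\tau$ is Lipschitz and obeys the second line of~\eqref{eq:profile}. The weight $\chi e^{-\phi}$ is moderate, so Gaussian convolution gives
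\[
|\psi_\tau-\psi|\lesssim(\sqrt\tau+\theta)\chi e^{-\phi},\qquad|\psi_\tau'|\lesssim(1+\theta/\sqrt\tau)\chi e^{-\phi}.
\]
These imply the first line of~\eqref{eq:profile}.

Finally, write $u=\theta\xi^2$. By~\eqref{eq:profileeq}, the Fourier transform of $\psi_0'=\psi'+\theta m''$ is $-u(1-e^{-u})^{-1}\hat m$. Multiplying by $e^{-u}$ gives $\psi_\eta'=\psi'$. Multiplying by $(1-e^{-u})/u$ gives $\bar\psi'=-m$. Both $\psi_\eta$ and $\psi$ vanish at $+\infty$, so they coincide. \qed

\subsection{Proof of Lemma~\ref{lem:wall}}
Let $\sigma\in[\eta,1)$ be a negative power of $\Gamma$, to be fixed in Step~1. Until then, implied constants do not depend on $\sigma$. Define $\varrho_0(x)$ as the supremum of those $t\le1$ for which some linear subspace $\Pi$ of dimension at most two satisfies
\[
\dist(n(y),\Pi)\le\sigma\qquad\text{for all }y\in B(x,t)\setminus\Omega.
\]
This property passes to smaller balls, so $\varrho_0$ is $1$ Lipschitz. The map $\mathrm{id}-\mathcal P_{\cC}$ is $1$ Lipschitz, so $n$ is $1/\ell$ Lipschitz outside $\Omega$. Hence $\varrho_0\ge\sigma\ell/2$.

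We use the following identity; compare~\cite[Theorem~3.1.1.1]{Gri85}. If $w,z\in H^1(\Omega;\R^d)$ are tangent to $\partial\Omega$, then
\begin{equation}\label{eq:grisvard}
\int_\Omega\big[\dv w\,\dv z-\tr(DwDz)\big]=\int_{\partial\Omega}\mathrm{II}(w,z)=:\mathcal I(w,z).
\end{equation}
Here $\mathrm{II}$ is the second fundamental form, which is nonnegative by convexity. To check~\eqref{eq:grisvard} for a $C^{1,1}$ boundary, first let $z$ be smooth and arbitrary. By the divergence theorem, the left side equals $\int_{\partial\Omega}[\mathrm{II}(w,z)-w\cdot\nabla_{\partial\Omega}(z\cdot n)]$, where $\mathrm{II}$ acts on tangential parts. When $z$ converges in $H^1$ to a tangent field, $z\cdot n\to0$ in $H^{1/2}(\partial\Omega)$, and the last term disappears.

\textbf{Step 1: a local estimate.} Let $N_0\ge2$ be a sufficiently large power of $\Gamma$. Consider a ball $\mathcal B=B(y,t)$ with $t\le\varrho_0(y)/N_0$, and let $\zeta(x)=(1-|x-y|/t)_+$. In this step, norms are taken in $L^2(\mathcal B\cap\Omega,dx)$. Put
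\[
H=\zeta\nabla^2u,\qquad\mathcal D=\|\dv(A\nabla u)\|+t^{-1}\|\nabla u\|,\qquad X=\|H\|+\mathcal D.
\]
We prove that $X\lesssim\mathcal D$.

The field $w=\zeta A\nabla u$ is tangent to $\partial\Omega$, and $\|Dw-AH\|+\|\dv w\|+\|\tr H\|\lesssim\mathcal D$. By~\eqref{eq:grisvard},
\begin{equation}\label{eq:ww}
\int\tr(AHAH)\le O(\mathcal DX),\qquad\mathcal I(w,w)\lesssim X^2.
\end{equation}

Choose $\Pi$ for the ball $B(y,\varrho_0(y)/2)$, and let $\omega\perp\Pi$ be a unit vector. Suppose that $\mathcal B$ meets $\partial\Omega$, and let $\iota$ be the inversion of $\overline\Omega$. On $\mathcal B\cap\Omega$ we have $\mathsf g\ge1-2t/r$ and $|\iota x-x|\lesssim t$. For large $N_0$, the map $\iota$ therefore sends this set into $B(y,\varrho_0(y)/2)\setminus\Omega$, with Jacobian comparable to one and with $|D\iota|+|(D\iota)^{-1}|\lesssim1$. Put $\tilde n=n\circ\iota$. Then $\tilde n=n$ on $\partial\Omega$ and $|\tilde n\cdot\omega|\le\sigma$. By~\eqref{eq:s}, $|\nabla^2s\,\omega|^2\le\partial_\omega^2s/s$ and $|\nabla^2s|^2\le\Delta s/s$. Hence
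\[
\big|D\big((\tilde n\cdot\omega)\tilde n\big)\big|^2\lesssim W\circ\iota,\qquad
W:=\frac{\one_{\{\ell<s<3\}}}s\Big(\one_{\{|n\cdot\omega|\le\sigma\}}\partial_\omega^2s+\sigma^2\Delta s\Big).
\]
Lemma~\ref{lem:layer}(i) gives $e^{\tau\Delta}W\lesssim\sigma/\tau$ for $\tau\le1$. Define
\[
F=\zeta\,\partial_\omega u,\qquad z=F\big(\omega-(\tilde n\cdot\omega)\tilde n\big).
\]
The field $z$ is tangent to $\partial\Omega$, and $\|F\|+\|\nabla F-H\omega\|\lesssim\mathcal D$. Extend $F$ by $F\circ\iota$ outside $\Omega$ and apply Lemma~\ref{lem:trace}(i). This gives $\int_\Omega F^2\,W\circ\iota\lesssim\sigma X^2$, and therefore
\begin{equation}\label{eq:Dz}
\|Dz-\omega\nabla F^\top\|\lesssim\sqrt\sigma X.
\end{equation}
If $\mathcal B$ does not meet $\partial\Omega$, take $z=F\omega$, for which~\eqref{eq:Dz} is trivial.

The quadratic form $M\mapsto(\tr M)^2-\tr(M^2)$ vanishes on matrices of rank one. So~\eqref{eq:grisvard} and~\eqref{eq:Dz} give $\mathcal I(z,z)\lesssim\sqrt\sigma X^2$. By Cauchy--Schwarz and~\eqref{eq:ww}, $|\mathcal I(w,z)|\lesssim\sigma^{1/4}X^2$. Skew symmetry of $J$ gives
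\[
\tr\big(AH\,\omega(H\omega)^\top\big)=H\omega\cdot AH\omega=|H\omega|^2.
\]
Thus~\eqref{eq:grisvard}, applied to the pair $(w,z)$, yields
\begin{equation}\label{eq:Homega}
\|H\omega\|^2\lesssim\mathcal DX+\sigma^{1/4}X^2.
\end{equation}

It remains to control the directions in $\Pi$. Let $P$ be the orthogonal projection onto $\Pi$, and let $H_\Pi=PHP$. Suppose $\dim\Pi=2$. If $h_1,h_2$ are the eigenvalues of $H_\Pi$ on $\Pi$, then
\[
\tr(JH_\Pi JH_\Pi)=-2\|PJP\|_{\rm op}^2\,h_1h_2\ge-\tfrac12M_J^2(\tr H_\Pi)^2.
\]
If $\dim\Pi<2$, the left side is zero and the inequality still holds. Also $\tr(AHAH)=|H|^2+\tr(JHJH)$ and $|H-H_\Pi|\le2|H(I-P)|$. Therefore, pointwise,
\[
|H|^2\le\tr(AHAH)+O\big((\tr H)^2+|H|\,|H(I-P)|\big).
\]
Integrate, use~\eqref{eq:ww}, and sum~\eqref{eq:Homega} over an orthonormal basis of $\Pi^\perp$. We obtain
\[
X^2\lesssim\mathcal D^{1/2}X^{3/2}+\sigma^{1/8}X^2.
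\]
Fix $\sigma$ so that the last term is absorbed. Then $X\lesssim\mathcal D$, and also $\ell\lesssim\varrho_0$.

\textbf{Step 2: proof of (i).} Consider the pairs $(y,t)$ with $N_0t\le\varrho_0(y)\le4N_0t$. On $B(y,t)$, the weight $(\varrho_0+a)e^{-\tf}$ is constant up to a universal factor, and $t^{-1}\lesssim\varrho_0^{-1}$. Multiply $\|H\|^2\lesssim\mathcal D^2$ by the value of this weight at $y$. Then integrate over these pairs against $dy\,dt/(t|B(0,t)|)$.

Fix $x\in\Omega$. If $x\in B(y,t)$, then $\varrho_0(x)/(4N_0+1)\le t\le\varrho_0(x)/(N_0-1)$. So $x$ receives universally bounded mass on the right side. On the left side, all pairs with $\varrho_0(x)/(3N_0)\le t\le\varrho_0(x)/(2N_0)$ and $|y-x|<t$ occur. The average of $\zeta(x)^2$ over such $y$ is $2/((d+1)(d+2))$. This proves (i).

\textbf{Step 3: proof of (ii).} If $d\le2$, then $\varrho_0\equiv1$. Let $d\ge3$. By Lemma~\ref{lem:trunc}(i), we need only consider $x\in\cC_{\Lambda\ell}$ with $\varrho_0(x)<t$. Choose successively $y_1,y_2,y_3\in B(x,t)\setminus\Omega$ so that each $n_i=n(y_i)$ is at distance greater than $\sigma$ from the span of the preceding ones. Convexity gives $n_i\cdot(y-y_i)\le s(y)-s(y_i)$. Hence
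\begin{equation}\label{eq:halfspaces}
n_i\cdot(y-x)\le2\Lambda t,\qquad y\in\cC_{\Lambda\ell}.
\end{equation}
By the Cauchy--Binet formula, there is a set $I$ of three coordinates such that the restrictions $n_i^I\in\R^I$ have determinant at least $\sigma^2d^{-3/2}$ in absolute value. There are at most $d^3$ choices of $I$. It suffices to bound the measure of the set $\mathcal A_I$ of points $x$ for which a given $I$ works.

Fix a translate $\mathcal S$ of $\R^I$ that meets $\cC_{\Lambda\ell}$. For almost every $p\in\R^I$, the function $y\mapsto p\cdot y$ has a unique maximizer $y(p)$ on $\mathcal S\cap\cC_{\Lambda\ell}$. Let $x\in\mathcal A_I\cap\mathcal S$, and let $p=\sum_i\alpha_in_i^I$ with $\alpha\in[1,2]^3$. These vectors have norm at most $6$ and fill a set of volume at least $\sigma^2d^{-3/2}$. From $p\cdot(y(p)-x)\ge0$ and~\eqref{eq:halfspaces}, we get $|n_i^I\cdot(y(p)-x)|\le8\Lambda t$ for each $i$. So $|y(p)-x|\lesssim t$.

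For each fixed $p$, the points $x\in\mathcal S$ with this last property have volume $O(t^3)$. Fubini's theorem in $(x,p)$ therefore shows that $\mathcal A_I\cap\mathcal S$ has three dimensional volume $O(t^3)$.

Finally, let $w=e^{-\tf-2N_1s_+}$. By~\eqref{eq:dilation}, $\int w\le2$. Also $\mu\le2w$ on $\cC_{\Lambda\ell}$. Since $\Lip(\log w)\lesssim1$, we have $\sup_{\mathcal S}w\lesssim\int_{\mathcal S}w$. Thus
\[
\int_{\mathcal A_I\cap\mathcal S}\mu\lesssim t^3\int_{\mathcal S}w.
\]
Integrating over the translates $\mathcal S$ gives $\mu(\mathcal A_I)\lesssim t^3$. \qed

\end{document}
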